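# Fast Equilibrium of SGD in Wide Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Equilibrium Conjecture predicts that a normalized network, trained by SGD with learning rate $\eta$ and weight decay $\lambda$, forgets its initialization in function space within $\tilde O(1/\eta\lambda)$ steps. Existing proofs give one equilibrium for each basin and do not control the dependence on dimension. We prove a version with a single explicit equilibrium and constants independent of the width. It applies to wide RMS-normalized networks of any fixed depth, with a smooth activation and a normalized output layer, on a fixed nondegenerate regression data set. The algorithm is discrete mini-batch SGD with an added isotropic gradient noise. This noise may be arbitrarily small, provided the effective learning rate is small. For initial laws at bounded Wasserstein distance from the uniform one, the test predictions approach the Gaussian process posterior in total variation at rate $\eta\lambda$ per step. This holds over a stretched-exponential time window, up to an error polynomially small in the inverse width and the effective learning rate. The weights remember their starting point for logarithmically longer. The main technical step is a contraction estimate that does not deteriorate as $\eta\lambda\to0$.

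## 1 Introduction

Normalization layers make the batch losses $L_k$ of a network invariant under rescaling of its parameter $x\in\mathbb R^N$. For SGD with weight decay,

$$x_{k+1}=(1-\eta\lambda)x_k-\eta\nabla L_k(x_k),\tag{1}$$

the long-run behavior is then governed by the product $\eta\lambda$. Experiments led to the following prediction.

**Conjecture 1.1 (Fast Equilibrium; Li, Lyu & Arora, 2020).** *Train a normalized network from two non-pathological initial distributions. After $O(1/\eta\lambda)$ steps, up to a logarithm of the initial scale, the two laws of its output are close in total variation.*

The known positive results concern the SDE approximation of (1). Wang & Wang (2022) treated isolated minima and isotropic noise. Li, Wang & Yu (2022) treated one manifold of minima, using the limit theory of Katzenberger (1991) and Li, Wang & Arora (2022). Li, Wang & Wang (2024) allowed several manifolds. They showed that a trajectory mixes quickly inside its own basin and stays there for an exponentially long time.

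Three questions remain. First, the equilibrium in these theorems depends on the initial basin, whereas the conjecture asserts that the initialization is forgotten. Second, the constants depend on the loss in an unknown way, and Li, Wang & Wang (2024) ask how they vary with dimension and architecture. Third, the theorems do not say what the network predicts in equilibrium. We answer all three for wide deep networks, under the assumptions below.

### 1.1 Notations and assumptions

Fix a depth $H\ge1$. The parameter $x=(W^1,\dots,W^H,a)\in\mathbb R^N$ describes a network with hidden layers of width $m$:

$$h^0=z,\qquad h^l=\phi\Big(\sqrt m\,\frac{W^lh^{l-1}}{|W^lh^{l-1}|}\Big),\qquad F(x;z)=\frac{\langle a,h^H\rangle}{|a|}.$$

Any convention may be used where a denominator vanishes. Fix unit training inputs $z_1,\dots,z_n$, labels $y\in\mathbb R^n$, and unit test inputs $z_{n+1},\dots,z_{n+q}$. Write $r(x)=(F(x;z_i)-y_i)_{i\le n}$ for the residual and $f(x)=(F(x;z_{n+i}))_{i\le q}$ for the test predictions. We run (1) with the scale-invariant batch losses

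$$L_k(x)=\frac1{2|\mathcal B_k|}\sum_{i\in\mathcal B_k}r_i(x)^2+\tau\sqrt N\Big\langle\zeta_k,\frac x{|x|}\Big\rangle .$$

The $\mathcal B_k$ are uniform random batches of any fixed size, the $\zeta_k$ are standard Gaussian vectors, and all are independent of each other and of $x_0$. The norm $|x_0|$ is deterministic and $0<\eta\lambda<1$. Define the initial and limiting effective learning rates, and our large parameter, by

$$\theta_0=\frac{\eta N}{(1-\eta\lambda)|x_0|^2},\qquad \theta_\infty=\frac{\sqrt{(1-\eta\lambda)^{-2}-1}}{\tau}\approx\frac{\sqrt{2\eta\lambda}}\tau,\qquad \Lambda=\min\Big(m,\frac1{\theta_0},\frac1{\theta_\infty}\Big).$$

The Gaussian process kernel $\mathcal K=\mathcal K^H$ is given by $\mathcal K^0_{ij}=\langle z_i,z_j\rangle$ and $\mathcal K^l_{ij}=\mathbb E\,\phi(G_i)\phi(G_j)$. Here the $G_i$ are jointly Gaussian and standard, with correlations $\mathcal K^{l-1}_{ij}/(\mathcal K^{l-1}_{ii}\mathcal K^{l-1}_{jj})^{1/2}$.

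**Assumption 1.2.**

**(i). (Activation)** $\phi$ is smooth and not identically zero, and each derivative of order at least one is bounded.

**(ii). (Data)** The $(n+q)\times(n+q)$ matrix $\mathcal K$ is positive definite.

**(iii). (Persistent noise)** $0<\tau\le1$.

**(iv). (Small steps)** $\Lambda\ge(\log m)^{C_0}$, with $C_0$ as in Theorem 2.1.

**Remark 1.3.** Condition (i) covers tanh, softplus and GELU. By Hermite expansion, (ii) holds whenever $\phi$ is not a polynomial and no two inputs are parallel. Condition (iv) puts no lower bound on $\eta\lambda$, so the limit $\eta\lambda\to0$ at a fixed large width is included.

**Remark 1.4.** Condition (iii) is a real restriction. Mini-batch noise vanishes at interpolating parameters, so by itself it cannot satisfy the controllability hypothesis of Li, Wang & Wang (2024) there. Any $\tau>0$ restores that hypothesis, and it is this noise that drives the mixing. We prove nothing for $\tau=0$, where recurrent instabilities have been observed (Lobacheva et al., 2021).

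### 1.2 A single equilibrium when the network is wide

If the data term is switched off, noise and weight decay bring two coupled runs together at rate $\eta\lambda$. The data add $n$ constraints. We show that in a wide network these constraints bend too little to disturb the contraction, however strongly they are enforced.

That wide networks have small Hessians near a random point is due to Liu, Zhu & Belkin (2020). That fact underlies the neural tangent kernel theory (Jacot et al., 2018; Lee et al., 2019), in which the weights barely move and the trained function depends on the initialization. Here the weights decorrelate completely from their initial value. Moreover, the constraint forces diverge as $\eta\lambda\to0$, so a small Hessian alone does not make the dynamics contractive. We remove these forces by one Newton step, a quantitative substitute for Katzenberger's projection.

The closest earlier work is that of Avidan, Li & Sompolinsky (2023). With methods of statistical physics, they describe how Langevin dynamics at infinite width passes from the tangent kernel predictor to the Bayesian one. Rigorous rates for mean-field Langevin dynamics (Chizat, 2022; Nitanda, Wu & Suzuki, 2022) apply to two-layer networks and degrade exponentially at low temperature. Hron et al. (2020; 2022) describe the static posterior of a wide network, and we borrow their use of the last layer.

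## 2 Statement of main results

### 2.1 Preliminaries on the intrinsic clock

Put $s_0=|x_0|/\sqrt N$ and $s_{k+1}^2=(1-\eta\lambda)^2s_k^2+\eta^2\tau^2/s_k^2$. Define

$$\theta_k=\frac{\eta}{(1-\eta\lambda)s_k^2},\qquad e^{2\delta_k}=1+\tau^2\theta_k^2,\qquad t_k=\sum_{j<k}\delta_j .$$

Then

$$\theta_{k+1}=\theta_k\,\frac{1+\tau^2\theta_\infty^2}{1+\tau^2\theta_k^2}.\tag2$$

For $\Lambda\ge1$, the sequence $\theta_k$ therefore moves monotonically from $\theta_0$ to $\theta_\infty$, and $\sqrt{\delta_k}\le\theta_k\le1/\Lambda$. Also

$$e^{-t_k}=(1-\eta\lambda)^k\sqrt{\theta_k/\theta_0}\le e^{-k\eta\lambda}\max\big(1,\sqrt{\theta_\infty/\theta_0}\big).\tag3$$

Let $J$, $J_f$ and $\hat J$ be the Jacobians of $r$, $f$ and $(r,f)$. Scale invariance gives $\hat J(w)w=0$. Let $P_w$ be the projection onto $w^\perp$. Let $M_k=\operatorname{diag}(1_{\mathcal B_k})/|\mathcal B_k|$, so that $\mathbb EM_k=I/n$.

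The rescaled iterates $w_k=x_k/s_k$ embed exactly in the following process $w(t)$. It equals $w_k$ just before time $t_k$, and then jumps by

$$j_k=-\theta_kJ(w_k)^\top M_k\,r(w_k).\tag4$$

On $[t_k,t_{k+1})$, with $\underline w(t)=w_k$ and a Brownian motion $B$, it follows

$$dw=-w\,dt+\sqrt2\,S\,dB,\qquad S=\sqrt N\,P_{\underline w}/|\underline w| .\tag5$$

When we study step $k$, we put $T=t_k$ and omit the jump at time $T$.

### 2.2 Main result

Let $\mathbb S\subset\mathbb R^N$ be the sphere of radius $\sqrt N$, with uniform probability measure $\mathrm{vol}$. Let

$$D=W_1\big(\mathrm{Law}(w_0),\mathrm{vol}\big)$$

be the Euclidean Wasserstein distance. An i.i.d. centered Gaussian initialization, conditioned on its norm, has $D=0$. In general $D\le2\sqrt{\mathrm{KL}(\mathrm{Law}(w_0)\,\|\,\mathrm{vol})}$ for $N\ge4$, by the transport inequality of Otto & Villani (2000).

Let $\pi\propto e^{-\Lambda|r|^2/2}\,\mathrm{vol}$ be the Bayesian posterior on the weights. Denoting the training and test blocks of $\mathcal K$ by $r$ and $f$, let

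$$\nu=\mathcal N\big(\mathcal K_{fr}\mathcal K_{rr}^{-1}y,\ \mathcal K_{ff}-\mathcal K_{fr}\mathcal K_{rr}^{-1}\mathcal K_{rf}\big)$$

be the Gaussian process posterior. It does not depend on $\eta$, $\lambda$, $\tau$, the batch size or the initialization.

**Theorem 2.1.** *There are $C_0,C,c>0$, depending only on the depth, the activation and the data, such that under Assumption 1.2 the following hold for every $k$ with $t_k\le\exp(\Lambda^c)$. Put $\kappa_k=e^{-t_k}+\Lambda^{-c}$.*

**(i).** $d_{\rm TV}\big(\mathrm{Law}(f(x_k)),\nu\big)\le C(1+D)\kappa_k$.

**(ii).** *There is a coupling of $x_k$ with $v\sim\pi$ such that*
$$\mathbb E\min\big(1,\big|\sqrt N x_k/|x_k|-v\big|\big)\le C(1+D)\kappa_k.$$

**(iii).** *With probability at least $1-C(1+D)\Lambda^{-c}$,*
$$\big|\cos\angle(x_k,x_0)-e^{-t_k}\big|\le N^{-2/5}.$$

By (3), once $\Lambda$ is large in terms of $D$ and $\epsilon$, the predictions are within $\epsilon$ of $\nu$ after

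$$\frac1{\eta\lambda}\Big(\log\frac{2C(1+D)}\epsilon+\frac12\log_+\frac{\theta_\infty}{\theta_0}\Big)$$

steps, and for the rest of the window. This is Conjecture 1.1 for these networks, with constants free of the width.

Part (iii) shows that the weights keep an overlap of order at least $N^{-1/3}$ with $x_0$ while $t_k\le\frac13\log N$. An independent uniform direction has overlap of order $N^{-1/2}$. The next statement shows that the predictions forget even a fixed starting point much sooner.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $A\subset\mathbb R^q$ be a Borel set and let $\epsilon>0$. Then, after adjusting the constants,*

$$\mathrm{vol}\big\{w_0:\ |\mathbb P_{w_0}(f(x_k)\in A)-\nu(A)|>\epsilon\big\}\le Ce^{-c\epsilon^2/\kappa_k^2}.$$

*Proof.* Suppose the set on which the difference exceeds $\epsilon$ has volume $\alpha>0$. Start from the uniform law on that set. Part (i) gives $\epsilon\le C\kappa_k(1+2\sqrt{\log(1/\alpha)})$. The other sign is treated in the same way. ∎

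## 3 Removal of the dependence on the basin

Put $\rho=\Lambda^{a_0}$, where $a_0>0$ is a small constant chosen last. Take $C_0=2/a_0$, so that $\rho\ge\log^2m$. We may assume that $\Lambda$ is large and that $T\le e^{\rho/4}$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\rho^CY$ for an exponent $C$ independent of $a_0$. A negative power of $\Lambda$ thus absorbs all such factors. For matrices and tensors, $\|\cdot\|$ is the multilinear operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Proposition 3.1.** *There is $\Omega\subset\mathbb S$ with $\mathrm{vol}(\Omega)\ge1-e^{-\rho}$ such that, within distance $9\rho$ of $\Omega$, each of the $n+q$ outputs $F$ is smooth and*

$$|\nabla F|\le C,\qquad \hat J\hat J^\top\succeq cI,\tag6$$
$$\|\nabla^2F\|+\|\nabla^3F\|\prec m^{-1/2},\tag7$$
$$|\Delta F|+|\nabla\Delta F|+\|\nabla^2F\|_{\rm HS}+\|\nabla^3F\|_{\rm HS}\prec1.\tag8$$

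**Proposition 3.2.** *The normalizing constant of $\pi$ is at least $c\Lambda^{-n/2}$. The law of $f$ under $\pi$ is within $C\Lambda^{-1/5}$ of $\nu$ in total variation. There is a coupling of $w_0$ with $v_0\sim\pi$ such that $d_0=|w_0-v_0|$ satisfies $\mathbb E\min(d_0,\sqrt\rho)\le D+C$.*

Both are proved in Appendix A. Let $\mathcal G=\{d_0\le\sqrt\rho\}$, so that $\mathbb P(\mathcal G^c)\le(D+C)/\sqrt\rho$.

We compare SGD with the stationary Langevin diffusion on $\mathbb S$, started at $v_0$ and driven by the same $B$:

$$dv=-\Lambda J(v)^\top r(v)\,dt-\tfrac{N-1}Nv\,dt+\sqrt2\,P_v\,dB .\tag9$$

To define (9) globally, modify $r$ on $\mathbb S$ outside the $8\rho$-neighborhood of $\Omega$ so that it is smooth. This changes $\pi$ by at most $e^{-\rho/2}$ in total variation, which is absorbed in all our bounds.

The Newton step and the distance that we track are

$$K=JJ^\top,\quad Q=J^\top K^{-1},\quad \Pi=I-QJ,\quad Z(w)=w-Q(w)r(w),\quad E=Z(w)-Z(v).$$

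For localization we use

$$\Xi(t)=\max\Big(\frac{\operatorname{dist}(w,\Omega)}\rho,\ \frac{|r(w)|}{\rho^{2/3}},\ \frac{\rho\,|w-\underline w|}{\sqrt N}\Big).$$

**Proposition 3.3.** *Fix $b>0$ and a deterministic function $0\le\gamma(t)\le\rho^b$, and let $a_0$ be small in terms of $b$. In (5), replace $dB$ by $dB+u\,dt$, where $u=-\gamma E/\sqrt2$. On $\mathcal G$, outside an event of probability $e^{-\rho/4}$, we have for all $t\le T$ that $\Xi(t)<2$ and*

$$|E(t)|\le d_0\exp\Big(-t-\int_0^t\gamma\Big)+\Lambda^{-1/11}.\tag{10}$$

*For $t\ge1$ the same bound holds for $|w(t)-v(t)|$. Moreover,*
$$\langle w(t),w_0\rangle/\sqrt N=e^{-t}\sqrt N+O_\prec(1).$$

The case $\gamma=0$ is SGD itself. The proof is in Appendix B.

## 4 Passage to total variation

Proposition 3.3 has an additive error, so it says nothing at very small scales. The next result, proved in Appendix C, covers those scales. Let $\mu$ be the law of $f(x_k)$ and let $\Gamma_\ell=\mathcal N(0,\ell^2I_q)$.

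**Proposition 4.1.** *There is $C_1$, independent of $a_0$ and $b$, such that for $T\ge2$ and $\ell\le1/2$,*

$$d_{\rm TV}(\mu,\mu*\Gamma_\ell)\le\rho^{C_1}\ell^{1/7}+2\,\mathbb P(\mathcal G^c)+\rho^{-1}.$$

*Proof of Theorem 2.1.* Parts (i) and (ii) are trivial for $T<2$. Parts (ii) and (iii) follow from Proposition 3.2 and from Proposition 3.3 with $\gamma=0$. Indeed, radial projection onto $\mathbb S$ at most doubles the distance to $v(T)$, and $\Xi<2$ gives $|w|=\sqrt N+O(\rho)$.

For (i) we use coupling by change of measure (Arnaudon, Thalmaier & Wang, 2006). Set

$$\ell=\rho^{-7(C_1+1)},\qquad \varepsilon=\ell\rho^{-2},\qquad \gamma(t)=\frac{1_{t\ge T-1}}{T-t+\varepsilon}.$$

This fixes $b$, and then $a_0$. Let $\tilde w$ be the controlled process. On the event of Proposition 3.3,

$$|u(t)|\le e^{1-T}d_0+\rho^{-1},\qquad |\tilde w(T)-v(T)|\le2\varepsilon\sqrt\rho .$$

Switch the control off on $\mathcal G^c$, and also as soon as the localization or the first of these bounds fails. Conditionally on $w_0$, $v_0$ and the batches, apply Girsanov's theorem and Pinsker's inequality. This gives

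$$d_{\rm TV}\big(\mu,\mathrm{Law}(f(\tilde w(T)))\big)\le e^{1-T}(D+C)+\rho^{-1}.$$

By (6), after convolution with $\Gamma_\ell$, the laws of $f(\tilde w(T))$ and $f(v(T))$ differ by at most $C\varepsilon\sqrt\rho/\ell+\mathbb P(\mathcal G^c)+e^{-\rho/4}$. The law of $f(v(T))$ is within $C\Lambda^{-1/5}$ of $\nu$. Since $\nu$ is a nondegenerate Gaussian, $d_{\rm TV}(\nu,\nu*\Gamma_\ell)\le C\ell$. Combining these bounds with Proposition 4.1 yields

$$d_{\rm TV}(\mu,\nu)\le C(1+D)(e^{-T}+\rho^{-1/2}).\qquad∎$$

## 5 Conclusion

For wide normalized networks with persistent isotropic noise, SGD from a typical initialization reaches one function-space equilibrium in the conjectured number of steps. The constants do not depend on the width, and the equilibrium is Bayesian. Our proof keeps the data and depth fixed as the width grows, and its error does not vanish at fixed width. It does not cover strongly anisotropic noise or regimes in which the equilibrium learns features.

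## A Proofs of the static estimates

### A.1 Proof of Proposition 3.1

Let $x^\circ$ be a standard Gaussian parameter with last layer $a^\circ$. Let $\xi=(\xi^1,\dots,\xi^H,\xi^a)$ be an independent copy. Call an event *likely* if it has probability at least $1-Ce^{-3\rho}$. We prove the bounds on the ball of radius $10\rho$ about $x^\circ$. It is likely that this ball contains the $9\rho$-ball about the radial projection of $x^\circ$ to $\mathbb S$. By scale invariance, we may divide $W^l$ by $\sqrt m$ for $l\ge2$.

**First derivatives.** It is likely that all weight matrices have norm at most $C\sqrt m$ and that $|a^\circ|\asymp\sqrt m$. Given the lower layers, the pre-activations of the $m$ neurons in a layer are i.i.d. Gaussian vectors. Both $\phi$ and the map from the correlation to $\mathbb E\phi(G)\phi(G')$ are Lipschitz. Bernstein's inequality, applied layer by layer, gives

$$\langle h^l(z_i),h^l(z_j)\rangle/m=\mathcal K^l_{ij}+O(m^{-1/4})\tag{11}$$

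with probability at least $1-Ce^{-c\sqrt m}$. By induction on $l$, throughout the ball the pre-activations have norm $\asymp\sqrt m$, we have $\|\nabla h^l\|\le C$, and (11) persists. Hence $|\nabla F|\le C$. Since $a^\circ$ is independent of the features, it is likely that $|F|\le C\rho$ on the ball. Finally,

$$\nabla_aF=(h^H-Fa/|a|)/|a|,$$

so (11) and Assumption 1.2(ii) give $\hat J\hat J^\top\succeq cI$.

**Higher derivatives.** Call an $\mathbb R^m$-valued function of the parameter *admissible* if it is built from $W^1z$ and $\xi^1z$ by a bounded number of the following operations:

1. applying coordinatewise a smooth function $\psi$ of several vectors, whose derivatives grow at most polynomially;
2. multiplying by $\mathbf 1\mathbf 1^\top/m$;
3. multiplying a vector that depends only on layers below $l$ by $W^l/\sqrt m$ or $\xi^l/\sqrt m$.

Since the normalizers stay away from zero, $h^H$ and its first two derivatives in the direction $\xi$ agree on the ball with admissible vectors.

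Write $\partial^j$ for a derivative of order $j\le3$ in unit directions. We claim that for each admissible $g$ it is likely that, uniformly over the ball and the directions,

$$|g|_\infty\prec1,\qquad|\partial^jg|\prec1\ \ (j\ge1),\qquad|\langle Aa^\circ,\partial^jg\rangle|\prec1\ \ (j\ge2).\tag{12}$$

Here $A$ is any given random matrix, independent of $a^\circ$ jointly with the hidden layers and $\xi$, for which $\|A\|\prec1$ is likely. Note that $|Aa^\circ|_\infty\prec1$ is then likely.

We argue by induction on the construction. The second bound follows from the chain and product rules. The first needs proof only for operation 3. There it holds at $x^\circ$ by conditional Gaussianity, and it extends to the ball by the second bound. For the third bound, consider each operation.

- For operation 1, a term with two or more differentiated factors has $\ell^1$ norm $\prec1$. In each remaining term $\psi_i\odot\partial^jg^i$, freeze the partial derivative $\psi_i$ at $x^\circ$. The error is a product of two vectors of $\ell^2$ norm $\prec1$, so its $\ell^1$ norm is $\prec1$. To the frozen term, apply the induction hypothesis with $\operatorname{diag}(\psi_i)A$.
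- For operation 2, apply it with $\mathbf 1\mathbf 1^\top A/m$.
- For operation 3, freeze the matrix at $x^\circ$ and absorb its transpose into $A$. Because $j\ge2$, in every other term the vector is differentiated at least once and is multiplied by a matrix of norm $\prec m^{-1/2}$. These terms are harmless since $|Aa^\circ|\prec\sqrt m$.

This proves (12). It follows that $\langle a,g\rangle/\sqrt m$ has value and gradient $\prec1$, and second and third derivatives $\prec m^{-1/2}$. The bound on its value uses Gaussianity at $x^\circ$. All derivatives of $\sqrt m/|a|$ are $O(m^{-1/2})$, so (7) follows.

**Traces.** The function $\nabla^2F[\xi,\xi]$ is a bounded sum of terms $\langle a,g\rangle/\sqrt m$ and $\langle\xi^a,g\rangle/\sqrt m$, with $g$ admissible. The coefficients are smooth functions of $|a|^2/m$, $\langle a,\xi^a\rangle/m$ and $|\xi^a|^2/m$. So it is likely that its value and gradient are $\prec1$ on the ball.

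Outside a set of $x^\circ$ of probability $Ce^{-2\rho}$, the exceptional $\xi$ have conditional probability at most $e^{-\rho}$. For these $\xi$ we use the bound $|\xi|^2$ supplied by (7). Now (8) follows from the identities

$$\mathbb E_\xi\big(\nabla^2F[\xi,\xi]\big)^2=(\Delta F)^2+2\|\nabla^2F\|_{\rm HS}^2,\qquad \mathbb E_\xi\big|\nabla^3F[\xi,\xi,\cdot]\big|^2=|\nabla\Delta F|^2+2\|\nabla^3F\|_{\rm HS}^2.\quad∎$$

### A.2 Proof of Proposition 3.2

By scale invariance, we may use the standard Gaussian prior and project to $\mathbb S$ at the end. Let $\mathcal H$ be the event (11), and let $\hat{\mathcal K}$ be the empirical kernel of the last hidden layer. Given the hidden layers, $\hat a=a/|a|$ is uniform. The $n+q$ outputs therefore have a density proportional to

$$\big(1-o^\top\hat{\mathcal K}^{-1}o/m\big)_+^{(m-n-q-2)/2},\qquad o\in\mathbb R^{n+q}.$$

On $\mathcal H$, this density equals that of $\mathcal N(0,\mathcal K)$ up to $O(m^{-1/5}e^{-c|o|^2})$. Multiply by $e^{-\Lambda|r|^2/2}$ and integrate. On $\mathcal H$, the conditional expectation of the likelihood is

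$$c_*\Lambda^{-n/2}\big(1+O(\Lambda^{-1/5})\big)$$

for a constant $c_*>0$. The complement of $\mathcal H$ contributes at most $Ce^{-c\sqrt m}$, which is negligible because $\Lambda\le m$. This proves the first claim. Integrating only over the training outputs proves the second. It also shows that the posterior and prior laws of the hidden layers are within $C\Lambda^{-1/5}$ in total variation.

Couple the hidden layers maximally, and let $\Phi$ be the span of the training features. The likelihood depends on $a$ only through the projection $\hat a_\Phi$. So $|a|$ and the direction of $\hat a-\hat a_\Phi$ have the same law under the prior and the posterior, independently of $\hat a_\Phi$. Use the same values for both. On $\mathcal H$ we have $\mathbb E|\hat a_\Phi|\le C/\sqrt m$ under either law, so the two last layers are at expected distance $O(1)$.

Projection to $\mathbb S$ is 2-Lipschitz on $\{|x|\ge\sqrt N/2\}$. We have thus coupled $\pi$ and $\mathrm{vol}$ at expected distance $O(1)$, outside an event of probability $C\Lambda^{-1/5}$. Gluing this coupling to an optimal coupling of $w_0$ with $\mathrm{vol}$ proves the last claim. ∎

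## B Contraction at every small learning rate

In Lemmas B.1–B.3, $\sigma$ is any stopping time no later than the first time at which $\Xi\ge3$. We allow in (5) any adapted control with $|u|\prec1$. All processes are killed at $\sigma$, and $\|\cdot\|_p$ is the $L^p$ norm, for $2\le p\le C\rho$. Jumps up to $\sigma$ have length at most one, so (6)–(8) hold along them.

The constants in the Burkholder–Davis–Gundy (BDG) inequality are $\prec1$. Taking $p=\rho$ in Markov's inequality turns a bound $\|X\|_p\prec Y$ into $X\prec Y$, with failure probability at most $e^{-\rho}$.

We record one consequence of Itô's formula. Between jumps, a function $g$ that is homogeneous of degree $e$ has drift

$$\frac N{|\underline w|^2}\Big(\Delta g-\frac{\nabla^2g[\underline w,\underline w]}{|\underline w|^2}\Big)-e\,g+\sqrt2\,\nabla g[Su].$$

By (6)–(8), the processes $r$, $f$ and $\hat J$ therefore have drifts $\prec1$, and noise coefficients of Hilbert–Schmidt norm $\prec1$. The same holds for $Q$, which is a smooth function of $J$ with dimension-free derivative bounds.

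### B.1 The residual and the norm

**Lemma B.1.** *On every unit time interval, $\sum_k\theta_k\|r(w_k)\|_p^2\prec1$. Suppose that $\theta_k/\delta_k\ge\beta\ge\Lambda$ for the steps meeting $[s,s+1]$, which always holds with $\beta=\Lambda$. Then on $I=[s+\beta^{-1/2},s+1]$,*

$$\sup_{t\in I}\|r(t)\|_p\prec\beta^{-1/2},\qquad\big\|\sup_{t\in I}|r(t)|\big\|_p\prec\beta^{-1/10}.$$

*Also $\sup_{t\le\Lambda^{-1/2}}|r(t)|^2\le|r(w_0)|^2+O_\prec(\Lambda^{-1/4})$, with the error measured in $L^p$.*

*Proof.* By (7), a jump sends $r$ to $(I-\theta_kKM_k)r+O_\prec(\theta_k^2|r|^2)$. Put $R_k=\|r(w_k)\|_p$. Then $r(w_{k+1})$ is the sum of three terms:

- $(I-\theta_kK/n)r(w_k)$, of norm at most $(1-c\theta_k)R_k$;
- a martingale increment of norm $\prec\theta_kR_k+\sqrt{\delta_k}$;
- a remainder of norm $\prec\theta_k^2R_k+\delta_k$.

We use the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid when $\mathbb E[Y\mid X]=0$ (Pinelis, 1994). Since $\theta_k\le1/\Lambda$ and $R_k\prec1$, it gives

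$$R_{k+1}^2\le(1-c\theta_k)R_k^2+O_\prec(\delta_k).$$

Summing proves the first claim. Iterating gives $\|r(t)\|_p^2\prec e^{-c\beta(t-s)}+1/\beta$, which proves the second.

The jumps of $|r|^2$ have nonpositive conditional mean and size at most $C\theta_k|r|^2$. By BDG, on an interval of length $\beta^{-1/2}$, the largest increase of $|r|^2$ from its initial value has $L^p$ norm

$$\prec\beta^{-1/4}+\Big(\sum\theta_k^2\|r(w_k)\|_{2p}^4\Big)^{1/2}.$$

By the first two claims, the last term is always $\prec\Lambda^{-1/2}$, and it is $\prec\beta^{-1/2}$ inside $I$. This proves the final claim. The supremum over $I$ follows by covering $I$ with $O(\sqrt\beta)$ such intervals and taking $p\ge\rho$. ∎

**Lemma B.2.** *Let $X=|w|^2-N$. Then $\|w-\underline w\|_p\prec\sqrt N/\Lambda$ and $\|X\|_p\prec\sqrt{N/\Lambda}$.*

*Proof.* The first bound follows from (4) and (5). Put $\underline X=|\underline w|^2-N$. Since $|X|\le C\rho\sqrt N$, we have $\|S\|_{\rm HS}^2=N-\underline X+O_\prec(1)$. Thus between jumps

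$$dX=\big(-2X-2\underline X+O_\prec(1)\big)dt+2\sqrt2\,\langle S(w-\underline w),dB+u\,dt\rangle .$$

Because $j_k\perp w_k$, a jump adds $|j_k|^2$. By Lemma B.1, the jumps total $\prec1$ per unit time in $L^p$. Over one step, the equation gives $\|X-\underline X\|_p\prec\sqrt N/\Lambda$. So the drift is $-4X$, up to an error $\prec1+\sqrt N/\Lambda$. As $X$ starts at zero, variation of constants completes the proof. ∎

### B.2 Elimination of the constraint forces

**Lemma B.3.** *Between jumps, $Z=Z(w(t))$ satisfies*

$$dZ=-Z\,dt-Q\alpha\,dt+\sqrt2\,\Pi S\,(dB+u\,dt)+e_1\,dt+e_2\,dB,\tag{13}$$

*where $|\alpha|\prec1$, $|e_1|\prec|r|+m^{-1/2}$ and $\|e_2\|_{\rm HS}\prec|r|$. Its jump at $t_k$ is $\prec m^{-1/2}\theta_k|r(w_k)|^2$.*

*The process $Z(v(t))$ satisfies (13), with $S=P_v$, $u=0$ and no jumps, as long as*

$$\operatorname{dist}(v,\Omega)\le1,\qquad|r(v)|\le\rho^2\Lambda^{-1/2}.\tag{14}$$

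*Proof.* Put $\alpha_i=\operatorname{tr}(S^2\nabla^2r_i)$, so that $dr=\alpha\,dt+\sqrt2JS(dB+u\,dt)$. Expand

$$d(Qr)=Q\,dr+(dQ)\,r+d[Q,r].$$

The first term, together with (5), gives the main terms of (13), with $-w=-Z-Qr$. The second contributes $O_\prec(|r|)$ to $e_1$ and $e_2$. The third equals $2\sum_i\nabla Q_i[S^2\nabla r_i]\,dt$, where $Q_i$ is the $i$-th column of $Q$. It is $\prec m^{-1/2}dt$ by (7).

For any vector $j$ we have $\nabla Z[j]=\Pi j-\nabla Q[j]\,r$. The projection $\Pi$ annihilates the range of $J^\top$. Along a jump it changes by $\prec m^{-1/2}|j_k|$. This proves the bound on the jumps.

In the same way, the force $-\Lambda J^\top r$ in (9) contributes $\prec m^{-1/2}\Lambda|r|^2$, which is $\prec m^{-1/2}$ under (14). The extra drift $v/N$ contributes $\prec N^{-1/2}$. ∎

### B.3 Proof of Proposition 3.3

By stationarity and Propositions 3.1 and 3.2, at any given time $v\in\Omega$ and $|r(v)|\le\rho\Lambda^{-1/2}$, except with probability $C\Lambda^{n/2}e^{-\rho}$. Apply this on a time grid of mesh $N^{-3}$. By BDG, $v$ moves by at most $N^{-1/2}$ from such a grid point to the next, except with probability $e^{-\rho}$. Hence (14) holds on $[0,T]$ outside an event of probability $e^{-\rho/2}$.

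Work on $\mathcal G$. Let $\sigma$ be the first time at which $\Xi\ge2$, or $|w-v|\ge\rho$, or (14) fails. Quantities evaluated at $v$ are marked by a prime.

Before $\sigma$, (7) gives

$$r-r'=J(w-v)+O_\prec(m^{-1/2}),\qquad \|J-J'\|+\|Q-Q'\|\prec m^{-1/2}.$$

Therefore

$$E=\Pi(w-v)+O_\prec(m^{-1/2}).\tag{15}$$

This has three consequences.

First, $\langle E,Q\alpha\rangle$ and $\langle E,Q'\alpha'\rangle$ are $\prec m^{-1/2}$. Thus the drifts $Q\alpha$ and $Q'\alpha'$, although not small, have almost no effect on $|E|$.

Second, $\Pi-\Pi'$ has rank at most $2n$, so Lemma B.2 gives, in $L^p$,

$$\|S-P_v\|_{\rm HS}+\|\Pi S-\Pi'P_v\|_{\rm HS}\prec\frac{|\underline X|+|\underline w-v|}{\sqrt N}+m^{-1/2}\prec\Lambda^{-1/2}.$$

Third, $2\langle w-v,v\rangle=X-|w-v|^2$, while $Q^\top w=0$ and $Q'^\top v=0$. So $\langle E,v\rangle/\sqrt N\prec\Lambda^{-1/2}$ in $L^p$. Together with (15), this gives $\langle E,\Pi SE\rangle=|E|^2+O_\prec(\Lambda^{-1/2})$.

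Subtract the two copies of (13) and apply Itô's formula. The result is

$$d|E|^2=-2(1+\gamma)|E|^2dt+d\mathcal R .$$

By the three estimates above, Lemma B.1 and BDG, the oscillation of $\mathcal R$ on any unit interval has $L^p$ norm $\prec\Lambda^{-1/4}$. In particular, the jumps contribute $m^{-1/2}\sum\theta_k\|r(w_k)\|_{2p}^2\prec m^{-1/2}$. This bound does not depend on the number of steps in the interval, which is why the result is uniform as $\eta\lambda\to0$.

Take a union bound over the unit intervals, and integrate by parts against the monotone integrating factor. Using (15) at the initial time, we obtain

$$|E(t)|\le d_0\exp\Big(-t-\int_0^t\gamma\Big)+O_\prec(\Lambda^{-1/8}),\qquad t\le\sigma\wedge T.$$

It remains to exclude $\sigma\le T$. By (6) and (14), $|r(w_0)|\le C\sqrt\rho$. By Lemma B.1 and a union bound, $|r|\le C\sqrt\rho$ up to $\sigma\wedge T$, and $|r|\prec\Lambda^{-1/10}$ for $t\ge1$. Since

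$$|w-v|\le|E|+C(|r|+|r'|),$$

we get $|w-v|\le C\sqrt\rho$, as well as the asserted bound for $t\ge1$. The first two entries of $\Xi$ therefore stay below 2. The third reaches 2 during step $k$ with probability at most $(\rho^C\sqrt{\delta_k})^{\rho}\le\delta_ke^{-\rho}$, and these probabilities sum to at most $Te^{-\rho}$. All the failure probabilities together are less than $e^{-\rho/4}$.

Finally, pair (13) with the unit vector $w_0/\sqrt N$. Every term other than $-Z\,dt$ contributes $\prec1$ per unit time. Since $|Z-w|\prec1$, variation of constants gives the last assertion. ∎

## C Regularity of the predictions at small scales

We prove Proposition 4.1 by the method of Fournier & Printems (2010) and Debussche & Romito (2014). Because the residual evolves on a fast time scale, we need two different Gaussian approximations. Throughout this appendix, $u=0$.

**Step sizes.** The $\theta_j$ for the steps meeting $[T-1,T]$ are comparable to each other. If the sequence decreases, this follows from $\theta_{j+1}\ge e^{-2\delta_j}\theta_j$. If it increases, (2) gives $\theta_{j+1}^2-\theta_j^2\ge2\theta_\infty^2\delta_j$ while $\theta_j\le\theta_\infty/2$, so that phase ends by time $1/2$.

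Let $\beta\ge\Lambda$ be the least value of $\theta_j/\delta_j$ among these steps. Let $h\le1/2$ and $s=T-h$. Then the $\theta_j$ with $t_j\in[s,T)$ sum to at most $C\beta h$. By Lemma B.1, $\|r\|_p\prec\beta^{-1/2}$ on $[s,T]$.

**Localization.** Let $U$ be uniform on $[2,3]$ and independent of everything else. Let $\sigma$ be the first time at which $\Xi\ge U$, with $\sigma=0$ on $\mathcal G^c$. Before $\sigma$ we have $|\hat J\underline w|=|\hat J(\underline w-w)|\le C\sqrt N/\rho$, and hence

$$\hat JS^2\hat J^\top\succeq cI.\tag{16}$$

**Lemma C.1.** *On $\{\sigma>s\}$ there is a random vector $Y$ with the following properties. Given the past at time $s$ and all the batches, it is Gaussian with covariance at least $chI$. Moreover,*

$$\mathbb E\big[|f(w(T))-Y|;\ \sigma>T\big]\prec h^{2/3},\qquad \mathbb P(s<\sigma\le T)\le\min\big(e^{-\rho/4},N^Ch^{2/15}\big).$$

*Proof.* A subscript $s$ denotes the value at time $s$.

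*Case 1: $h\le\beta^{-3/4}$.* Put $\omega=\sqrt h+\sqrt\beta\,h\le2h^{1/3}$. The jumps in the window have total length $\prec\sqrt\beta\,h$. By Itô's formula, $\|\hat J-\hat J_s\|\prec\omega$ in $L^p$, and the oscillation of $w$ is $\prec\sqrt N\omega$. Also $\|S-S_s\|\prec\omega$, because $S$ changes in the window only when $h$ is at least the length of the last step.

Let $(\bar r,\bar f)$ start from $(r_s,f_s)$. Let it diffuse without drift, with constant noise coefficient $\sqrt2\hat J_sS_s$, and jump at $t_j$ by $-\theta_j\hat J_sJ_s^\top M_j\bar r$. Set $Y=\bar f(T)$. Given the past and the batches, $Y$ is a constant plus

$$\sqrt2\int_s^T(J_{f,s}+A_tJ_s)S_s\,dB$$

for deterministic matrices $A_t$. So (16) gives the covariance bound.

The error $r-\bar r$ is propagated by the matrices $I-\theta_jK_sM_j$, which are contractions for the norm $|K_s^{-1/2}\cdot|$. It is forced by a drift of total size $\prec h$, a martingale of size $\prec\omega\sqrt h$, and jump errors of total size $\prec\omega^2$. Hence $\|r-\bar r\|_2\prec\omega^2$. In the combination

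$$(f-\bar f)-J_{f,s}Q_s(r-\bar r),$$

the frozen jump terms cancel, and only forcing terms of the same three kinds remain. So $\|f-\bar f\|_2\prec\omega^2\prec h^{2/3}$.

*Case 2: $h>\beta^{-3/4}$.* The point $Z$ is within $C|r|$ of $w$, so (6)–(8) hold there too. The noise coefficient in (13) is $\sqrt2S$ plus a matrix of Hilbert–Schmidt norm $\prec1$. By (8) and homogeneity, $f(Z)$ and $\hat J(Z)$ have drifts and noise coefficients $\prec1$. Their jumps in the window total $\prec h$.

It follows that $\hat J(Z)$, $\hat J(w)$ and $S$ vary by $\prec\sqrt h+\beta^{-1/2}$ in $L^p$. Thus

$$Y=f(Z_s)+\sqrt2\,J_{f,s}\Pi_sS_s(B_T-B_s)$$

approximates $f(w(T))$ with error $\prec h+\beta^{-1/2}\prec h^{2/3}$. The covariance bound again follows from (16). By (13) and Lemma B.1, the oscillation of $w$ in the window is $\prec\sqrt{Nh}+\beta^{-1/10}$.

In both cases, the oscillation of $w$, stopped when $\Xi$ reaches 3, has expectation $\prec\sqrt N\,h^{2/15}$. The running maximum of $\Xi$ increases by at most $C\rho$ times this oscillation. Integrating over $U$ gives the bound $N^Ch^{2/15}$. The bound $e^{-\rho/4}$ comes from Proposition 3.3. ∎

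*Proof of Proposition 4.1.* Let $\mu^\circ(A)=\mathbb P(f(w(T))\in A,\ \sigma>T)$. Let $|\psi|\le1$ and put $g=\psi*\Gamma_\ell$, which is $C/\ell$-Lipschitz. For $e\in\mathbb R^q$, Lemma C.1 gives

$$\Big|\int\big(g(\cdot+e)-g\big)\,d\mu^\circ\Big|\le\frac{\rho^Ch^{2/3}}\ell+\frac{C|e|}{\sqrt h}+2\,\mathbb P(T-h<\sigma\le T).$$

Take $h=\ell^{12/7}$ and average over $e\sim\Gamma_{\sqrt3\ell}$. This yields

$$\|\mu^\circ*\Gamma_{2\ell}-\mu^\circ*\Gamma_\ell\|_{\rm TV}\le\rho^C\ell^{1/7}+2\min\big(e^{-\rho/4},N^C\ell^{c}\big).$$

Sum this over the scales $\ell/2,\ell/4,\dots$. The last terms total at most $C\rho e^{-\rho/4}$, since $\log N\le\rho$. The convolutions are therefore Cauchy in total variation, and they converge weakly to $\mu^\circ$. Hence

$$\|\mu^\circ-\mu^\circ*\Gamma_\ell\|_{\rm TV}\le\rho^{C_1}\ell^{1/7}+C\rho e^{-\rho/4}.$$

Finally, $\mu-\mu^\circ$ is a positive measure of mass at most $\mathbb P(\mathcal G^c)+e^{-\rho/4}$. ∎
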